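# Algebraic convergence, arbitrarily slow convergence and undecidability in the Euler discretization of bang–bang control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Mayer problems with control appearing linearly, box constraints and a free end point. For analytic data we prove that a strict local bang–bang solution satisfies a growth condition of finite order, so that Euler discretization converges at an algebraic rate. We assume that the switching functions have only simple zeros and that at most two of them vanish simultaneously (at most one at the end points). No condition on the second derivative of the Lagrangian is needed. We then construct polynomial problems with a single switching time, at which either three switching functions have a simple zero or a scalar switching function has a zero of finite order. In both classes Euler discretization can converge to the unique solution more slowly than any prescribed null sequence, and local optimality is algorithmically undecidable. In the first class it is also undecidable whether Euler discretization converges at an algebraic rate, even if the solution is known and unique.

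**Keywords** Optimal control · Bang–bang control · Euler discretization · Growth condition · Undecidability

**Mathematics Subject Classification** 49M25 · 49K30 · 03D35

## 1 Introduction

Error estimates for discretized optimal control problems depend on how fast the cost grows near a solution. For nonlinear problems with control appearing linearly, Alt, Felgenhauer and Seydenschwanz [2] proved that growth of order $\kappa$ in $L^1$ gives Euler discretization the order $1/\kappa$. They left the verification of this growth condition as a topic for further work, and pointed out that the available result was restricted to scalar controls.

In finite dimensions there is little to verify. An analytic function grows with finite order at every strict local minimizer, by the Łojasiewicz inequality. For a polynomial, local optimality and growth of a given order can be decided by Tarski's algorithm. We ask whether these two facts remain true for bang–bang controls.

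For convex problems with a linear system equation, algebraic error estimates are available when the switching function has zeros of finite order (see Veliov [23], Haunschmied et al. [11], Seydenschwanz [20], Alt et al. [3]). For nonlinear systems, the known error and stability estimates assume a lower bound of power type for the cost or for its first two variations (see [2], Osmolovskii and Veliov [18], Domínguez Corella and Veliov [5], and the survey [12]). Growth in $L^1$ requires a bang–bang control (Casas et al. [4]). Conversely, a strict bang–bang minimizer always has some modulus of growth (Domínguez Corella and Wachsmuth [6]), but this gives no order.

Second-order tests in terms of switching times were given by Agrachev et al. [1], Maurer et al. [17] and Felgenhauer [9] for simple switches, and by Poggiolini and Spadini [19] for a double switch. They are inconclusive when the quadratic form degenerates. On the negative side, reachable sets of analytic systems need not be subanalytic (Łojasiewicz and Sussmann [15]), and deciding controllability is NP-hard (Kawski [13]). We know of no earlier polynomial bang–bang problem without an algebraic convergence rate, and of no earlier undecidability result for bang–bang extremals.

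In the present paper we show that, for switching functions with simple zeros, the answer changes between two and three simultaneous switches. Suppose that at most two switching functions vanish at any time, and at most one at the end points. Then strict local optimality and analyticity imply growth of finite order (Theorem 1). For triangular polynomial problems with rational data, local optimality is then decidable (Corollary 1).

One triple switch destroys both conclusions. Euler discretization may converge arbitrarily slowly, and logarithmically slowly for rational data (Theorem 2). Local optimality is undecidable (Theorem 3), and so is the existence of an algebraic rate (Theorem 4). Theorems 2 and 3 also hold for a scalar control whose switching function has one zero of finite order.

We write $\|u\|_1=\sum_i\int|u_i(t)|\,dt$ and $[t]_+=\max\{t,0\}$. The symbol $\partial$ denotes differentiation of a function of one variable. The letter $c$ denotes positive constants that are independent of the mesh. The problem considered is

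$$
\text{(OC)}\qquad
\begin{aligned}
&\min f(x(t_f))\\
&\text{s.t. }\ \dot x=g_0(x,t)+\sum_{i=1}^m u_i\,g_i(x,t),\quad x(t_0)=x_0,\quad u(t)\in U\ \text{ a.e. on }[t_0,t_f],
\end{aligned}
$$

where $x(t)\in\mathbb R^n$ and $U\subset\mathbb R^m$ is a compact box with nonempty interior. The right-hand side is denoted by $g(x,u,t)$. After an affine change of the controls we may take $U=[-1,1]^m$ in Sects. 2–4 and $U=[0,1]^m$ afterwards.

Sections 2 and 3 collect basic facts on (OC) and its discretization. Section 4 contains the positive results. Section 5 provides two tools, which are used in Sect. 6 for slow convergence and in Sect. 7 for undecidability.

## 2 Basic results

Let $\mathscr U$ be the set of measurable controls with values in $U$. We fix $u^*\in\mathscr U$ with state $x^*$ and put $\mathscr B_\rho=\{u\in\mathscr U\mid\|u-u^*\|_1\le\rho\}$. We assume throughout:

**(2.1)** The function $f$ is real analytic near $x^*(t_f)$, and $g_0,\dots,g_m$ are real analytic on an open neighborhood in $\mathbb R^{n+1}$ of the graph of $x^*$.

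For a control $u$ with state $x$ we put $J(u)=f(x(t_f))$. The adjoint function $\lambda$ and the *switching function* $\sigma=\sigma[u]$ are defined by

$$
-\dot\lambda=g_x(x,u,t)^{\mathsf T}\lambda,\qquad \lambda(t_f)=f_x(x(t_f))^{\mathsf T},\qquad \sigma_i=\lambda^{\mathsf T}g_i(x,t),
$$

and $\sigma^*=\sigma[u^*]$.

The following facts are standard. There is $\bar\rho>0$ such that for $u\in\mathscr B_{\bar\rho}$ the trajectories exist and stay in a compact part of the domain of analyticity. The functions $x,\lambda,\sigma$ are uniformly Lipschitz in $t$, and they depend Lipschitz continuously on $u$ from $L^1$ to $L^\infty$. The functional $J$ is weakly sequentially continuous on $\mathscr B_{\bar\rho}$, and $\sigma$ is its gradient:

$$
J(\tilde u)-J(u)=\int_0^1\!\int_{t_0}^{t_f}\sigma[u+\theta(\tilde u-u)]^{\mathsf T}(\tilde u-u)\,dt\,d\theta. \tag{2.2}
$$

Differentiation gives

$$
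\dot\sigma_i=a_i+\sum_{j=1}^m b_{ij}u_j,\qquad b_{ij}=\lambda^{\mathsf T}(g_{i,x}g_j-g_{j,x}g_i)=-b_{ji}, \tag{2.3}
$$

where $a_i=\lambda^{\mathsf T}(g_{i,t}+g_{i,x}g_0-g_{0,x}g_i)$.

**Definition 1** The control $u^*$ is a *local solution* if it minimizes $J$ on some $\mathscr B_\rho$ with $\rho>0$. It is a *strict local solution* if it is the only minimizer on some such set. ◊

The next two conditions are (4.8) and (5.7) of [2]. The second goes back to Felgenhauer [8].

**(2.4)** There are $\alpha,\rho>0$ and $\kappa\ge1$ with $J(u)-J(u^*)\ge\alpha\|u-u^*\|_1^\kappa$ for all $u\in\mathscr B_\rho$.

**(2.5)** There is $\bar\alpha>0$ with $\int\sigma^{*\mathsf T}(u-u^*)\,dt\ge\bar\alpha\|u-u^*\|_1^2$ for all $u\in\mathscr U$.

**Lemma 1** *If (2.5) holds, then each $\sigma_i^*$ has finitely many zeros, its one-sided derivatives at these zeros do not vanish, and $u_i^*=-\operatorname{sgn}\sigma_i^*$.*

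*Proof* On the set $\{|\sigma_i^*|\le\varepsilon\}$ we replace $u_i^*$ by the more distant control bound. Then (2.5) shows that this set has measure at most $2\varepsilon/\bar\alpha$. Let $L$ be a Lipschitz constant of $\sigma_i^*$. Any $k$ zeros contribute at least $k\varepsilon/L$ to this measure for small $\varepsilon$, so there are finitely many zeros.

Condition (2.5) contains the minimum principle, and hence $u_i^*=-\operatorname{sgn}\sigma_i^*$. By (2.3), $\sigma^*$ is piecewise $C^1$. A vanishing one-sided derivative at a zero would contradict the measure estimate. □

Conversely, the conclusions of Lemma 1 imply (2.5). This follows from the case $k=2$ of the elementary inequality

$$
\int|t-\tau|^{k-1}|v(t)|\,dt\ge\frac2k\Big(\frac{\|v\|_1}{2}\Big)^k\qquad(|v|\le1,\ k\ge1). \tag{2.6}
$$

We therefore describe (2.5) by saying that the zeros are *simple*.

If $u^*$ is bang–bang, the distance to $u^*$ is an affine function on $\mathscr U$:

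$$
\|u-u^*\|_1=\sum_{i=1}^m\int(1-u_i^*u_i)\,dt. \tag{2.7}
$$

**Definition 2** Problem (OC) is *triangular* if $f$ is a polynomial and the $j$-th component of every $g_i$ is a polynomial in $t,x_1,\dots,x_{j-1}$. Such a problem is *rational* if all its coefficients and other data are rational. ◊

The states of a triangular problem, and their Euler approximations, are bounded uniformly for $u\in\mathscr U$. For these problems we can take $\bar\rho=\infty$.

## 3 Euler approximation

Let $h=(t_f-t_0)/N$ and $t_j=t_0+jh$. Let $\mathscr U_N\subset\mathscr U$ consist of the controls that are constant on each $[t_j,t_{j+1})$, and let $\Pi_N$ denote averaging over these intervals. For $u\in\mathscr U_N$ we define

$$
x_{h,0}=x_0,\qquad x_{h,j+1}=x_{h,j}+h\,g(x_{h,j},u(t_j),t_j),\qquad J_N(u)=f(x_{h,N}).
$$

For $0<\rho\le\bar\rho$ the discrete problem is

$$
(\mathrm{OC})_{N,\rho}\qquad\min J_N(u)\quad\text{s.t.}\quad u\in\mathscr U_N\cap\mathscr B_\rho .
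$$

By $u_h^*$ we denote an arbitrary global solution of this problem. For $\rho=\infty$ it is the usual Euler discretization.

**Lemma 2** *For large $N$ and all $u,\tilde u\in\mathscr U_N\cap\mathscr B_{\bar\rho}$,*

$$
|J_N(u)-J(u)|\le ch,\qquad |(J_N-J)(u)-(J_N-J)(\tilde u)|\le ch\|u-\tilde u\|_1. \tag{3.1}
$$

*Proof* The gradient of $J_N$ is the step function with components $\lambda_{h,j+1}^{\mathsf T}g_i(x_{h,j},t_j)$, where

$$
\lambda_{h,N}=f_x(x_{h,N})^{\mathsf T},\qquad\lambda_{h,j}=\lambda_{h,j+1}+h\,g_x(x_{h,j},u(t_j),t_j)^{\mathsf T}\lambda_{h,j+1}.
$$

Since $u$ is constant on the mesh intervals, both recursions have local errors $O(h^2)$, uniformly in $u$. Gronwall's lemma gives $|x_{h,j}-x(t_j)|+|\lambda_{h,j}-\lambda(t_j)|\le ch$. This proves the first estimate. It also shows that the gradients of $J_N$ and $J$ differ by at most $ch$ in $L^\infty$. Integration along the segment from $u$ to $\tilde u$ gives the second estimate. □

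The rate in the next lemma is that of [2, Theorem 1]. We include the short argument.

**Lemma 3** *Let $u^*$ be bang–bang with finitely many switches, and let it be the only minimizer of $J$ on $\mathscr B_\rho$. Then $u_h^*$ exists for large $N$, and $\|u_h^*-u^*\|_1\to0$. If (2.4) holds on $\mathscr B_\rho$, then $\|u_h^*-u^*\|_1\le ch^{1/\kappa}$.*

*Proof* We have $\|\Pi_Nu^*-u^*\|_1\le ch$. Hence the compact feasible set is nonempty for large $N$, and

$$
J(u_h^*)\le J_N(\Pi_Nu^*)+ch\le J(u^*)+ch.
$$

This gives the rate under (2.4). It also shows that $u^*$ is the only weak cluster point of the $u_h^*$. By (2.7) the convergence is strong. □

## 4 Error estimates for analytic data

Let $I(\tau)=\{i\mid\sigma_i^*(\tau)=0\}$ and $\Sigma=\{\tau\mid I(\tau)\ne\emptyset\}$. Besides (2.5) we require:

**(4.1)** $|I(\tau)|\le2$ for $t_0<\tau<t_f$, and $|I(\tau)|\le1$ for $\tau\in\{t_0,t_f\}$.

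This holds automatically for scalar controls. For small $r>0$ we define the *growth function*

$$
\gamma(r)=\min\{J(u)-J(u^*)\mid u\in\mathscr U,\ \|u-u^*\|_1=r\}. \tag{4.2}
$$

By (2.7) the constraint set is convex and weakly compact, so the minimum is attained. We shall prove that $\gamma$ is subanalytic by bounding the number of switches, a classical strategy (see Sussmann [21]).

**Lemma 4** *Let (2.5) and (4.1) hold, and let $\Sigma\neq\emptyset$. For small $r>0$, every minimizer in (4.2) is bang–bang with at most $M=9|\Sigma|$ switching times.*

*Proof* Let $u$ be a minimizer and $\sigma=\sigma[u]$. Then $u$ minimizes $\tilde u\mapsto\int\sigma^{\mathsf T}\tilde u\,dt$ on the convex constraint set. The optimal value of this linear problem is a finite convex function of the prescribed distance on $[0,2m(t_f-t_0)]$. Let $\mu$ be a subgradient of this function at $r$. Then $u$ minimizes $\int\sigma^{\mathsf T}\tilde u\,dt-\mu\|\tilde u-u^*\|_1$ on $\mathscr U$. By (2.7),

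$$
u_i=-\operatorname{sgn}\phi_i\quad\text{wherever}\quad\phi_i:=\sigma_i+\mu u_i^*\ne0 .
$$

Uniformly in $t$ we have

$$
-u_i^*\phi_i=|\sigma_i^*|-\mu+O(r).
$$

Where this expression is positive, $u_i=u_i^*$. Where it is negative, $u_i=-u_i^*$. It cannot be negative throughout an interval of length $r$, because $\|u-u^*\|_1=r$. Taking such an interval next to a zero of some $\sigma_i^*$, we obtain $\mu\le cr$. Consequently, for every $i$, we have $u_i=u_i^*$ wherever $|\sigma_i^*|>cr$.

Fix a small $\delta>0$. For small $r$ we have $u=u^*$ outside the $\delta$-neighborhoods of the points $\tau\in\Sigma$. In the neighborhood of $\tau$, the components $u_j$ with $j\notin I(\tau)$ are constant and equal to $u_j^*$. On each side of $\tau$ the difference $\phi_i-\sigma_i$ is constant. Therefore (2.3) gives

$$
\dot\phi_i=\bar a_i+\sum_{j\in I(\tau)}\bar b_{ij}u_j+O(\delta+r),\qquad i\in I(\tau). \tag{4.3}
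$$

Here the coefficients are evaluated at $\tau$ along the reference trajectory, and $\bar a_i$ includes the contribution of the constant components. The one-sided derivatives of $\sigma_i^*$ at $\tau$ are $\bar a_i+\sum_{j\in I(\tau)}\bar b_{ij}u_j^*(\tau\pm)$.

If $I(\tau)=\{i\}$, then $\bar b_{ii}=0$, and $\bar a_i\neq0$ by Lemma 1. Thus $\phi_i$ is strictly monotone on each side of $\tau$.

Now let $I(\tau)=\{1,2\}$, so that $\tau$ is an interior point. After changing signs of controls we may assume $u_1^*=u_2^*=1$ to the left of $\tau$. After exchanging the indices we may assume $b:=\bar b_{12}\ge0$. Both left derivatives are positive, that is,

$$
\bar a_1+b>0,\qquad\bar a_2-b>0 .
$$

It follows that $\bar a_2-bv\ge\bar a_2-b>0$ for every $v\in[-1,1]$. In particular $\sigma_2^*$ changes sign at $\tau$, so $u_2^*(\tau+)=-1$. Lemma 1 then gives $\bar a_1-b=\dot\sigma_1^*(\tau+)\ne0$.

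For small $\delta$ and $r$, (4.3) shows that $\phi_2$ is strictly increasing on each side of $\tau$. Hence $u_2$ has at most two bang arcs on each side. On each of these arcs $\phi_1$ is strictly monotone, since $\bar a_1\pm b\ne0$. Thus $u$ has at most eight bang arcs in the neighborhood of $\tau$. □

**Theorem 1** *Let (2.1), (2.5) and (4.1) hold. Then either $\gamma(r)=0$ for all small $r$, or*

$$
\gamma(r)=\gamma_0r^\kappa+o(r^\kappa)\qquad(r\downarrow0)
$$

*with $\gamma_0\ne0$ and a rational $\kappa\ge1$. In particular, $u^*$ is a strict local solution if and only if (2.4) holds. In that case, for small $\rho$ and large $N$, every solution of $(\mathrm{OC})_{N,\rho}$ satisfies*

$$
\|u_h^*-u^*\|_1\le ch^{1/\kappa}.
$$

*Proof* If $\Sigma=\emptyset$, then (2.2) gives $\gamma(r)=r\min_{i,t}|\sigma_i^*(t)|+o(r)$.

Otherwise we apply Lemma 4. Fix a sequence of $M+1$ vertices of $U$. Let $u_\theta$ be the control that takes these values with switching times $t_0\le\theta_1\le\dots\le\theta_M\le t_f$. The function $\theta\mapsto\|u_\theta-u^*\|_1$ is continuous and piecewise affine. Its sublevel set for a small level $r_0$ is therefore compact and semialgebraic. The function $\theta\mapsto J(u_\theta)$ is a composition of $f$ with analytic flows, so it extends analytically to a neighborhood of this set.

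By Lemma 4, for small $r$ the minimum in (4.2) can be taken over these finitely many families. Hence $\gamma$ is globally subanalytic on some interval $(0,r_0)$. Such a function either vanishes near $0$ or is asymptotic to $\gamma_0r^\kappa$ with $\gamma_0\ne0$ and $\kappa\in\mathbb Q$ (van den Dries [7]). Since $|\gamma(r)|\le cr$, we have $\kappa\ge1$.

Strict local optimality means that $\gamma(r)>0$ for small $r$. It therefore forces $\gamma_0>0$, which gives (2.4). The converse is obvious, and the error estimate follows from Lemma 3. □

**Corollary 1** *Consider rational triangular problems together with controls $u^*$ that have rational switching times and satisfy (2.5) and (4.1). There is an algorithm that decides whether $u^*$ is a local solution, whether it is strict, and whether (2.4) holds for a given rational $\kappa\ge1$.*

*Proof* The function $\sigma^*$ is piecewise polynomial with computable rational coefficients, so $|\Sigma|$ is computable. If $\Sigma=\emptyset$, all three properties hold. Otherwise, by Lemma 4, it suffices to test them on the families $u_\theta$. On each family $J(u_\theta)$ is a computable polynomial. The three properties are then first-order sentences over the real numbers, and these are decidable (Tarski [22]). □

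## 5 Polynomial problems with one switching time

From now on $[t_0,t_f]=[-1,1]$, so that $h=2/N$, and $U=[0,1]^m$ with $m\in\{1,3\}$. Let $\chi_\tau$ be the indicator function of $[-1,\tau)$. Every component of $u^*$ is $\chi_0$. For a scalar control $u$ we put

$$
y(t)=-1+\int_{-1}^tu(t')\,dt',\qquad s=s(u)=y(1).
$$

Then $s(\chi_\tau)=\tau$ and $|s(u)|\le\|u-\chi_0\|_1$. For $m=3$ we define $y_i,s_i$ componentwise and put $s(u)=s_3$.

We call the cost $J$ of a triangular problem a *polynomial functional*. Sums and products of polynomial functionals are again polynomial functionals. So is

$$
\int_{-1}^1R(t,x(t),u(t),x(1))\,dt, \tag{5.1}
$$

if $x$ is the state of a triangular system and $R$ is a polynomial that is affine in $u$. To see this, expand $R$ in monomials of $x(1)$ and introduce one new state for the integral of each coefficient. These operations preserve rationality.

**Definition 3** A triangular problem with $J(u^*)=0$ is of *scalar type* if $m=1$ and $\operatorname{sgn}(t)\,\sigma^*(t)\ge c|t|^k$ on $[-1,1]$ for some $c>0$ and $k\in\mathbb N$. It is of *triple type* if $m=3$ and $\operatorname{sgn}(t)\,\sigma_i^*(t)\ge|t|$ for $i=1,2,3$. ◊

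By (2.6), a problem of triple type satisfies (2.5) with $\bar\alpha=1/12$. Of the assumptions of Theorem 1 it violates only (4.1). A problem of scalar type satisfies (4.1), and it satisfies (2.5) with the exponent $k+1$ in place of $2$.

A scalar control $w$ is a *window control of size* $s\in(0,\frac12]$ if $s(w)=s$ and $w=\chi_0$ outside $[0,2s]$. For $m=3$, the window controls are the triples $w^\sharp=(\chi_0,\chi_{2s},w)$.

Our first tool is a nonnegative functional whose switching functions have simple zeros, but which vanishes on all window controls. For $m=3$ let

$$
Q(u)=\int_{-1}^1\big[2tu_1+tu_2+(t+y_1-y_2)u_3\big]\,dt+2+\tfrac12(s_1^2-s_2^2)-s_1s_3+(s_2-2s_3)^2 .
$$

**Lemma 5** *The functional $Q$ is nonnegative on $\mathscr U$ and vanishes at $u^*$ and at all window controls. Its switching function at $u^*$ is $(2t+[-t]_+,\ t-[-t]_+,\ t)$. Moreover,*

$$
\|u-u^*\|_1\le12\sqrt{Q(u)}+3|s_3|\qquad(u\in\mathscr U). \tag{5.2}
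$$

*Proof* Put $\eta_i(t)=\min\{t,s_i\}-y_i(t)\ge0$. Since $\eta_i(\pm1)=0$ and $\dot\eta_i=\chi_{s_i}-u_i$, integration by parts gives

$$
\int\eta_i\,dt=\int tu_i\,dt+\tfrac12(1-s_i^2)=\int|t-s_i|\,|u_i-\chi_{s_i}|\,dt. \tag{5.3}
$$

We also have

$$
t+y_1-y_2=s_1-[s_1-t]_++[t-s_2]_+-\eta_1+\eta_2,\qquad\int[s_1-t]_+\,dt=\tfrac12(1+s_1)^2 .
$$

Substitution yields

$$
Q=s_1^2+(s_2-2s_3)^2+\int\Big[(2-u_3)\eta_1+(1+u_3)\eta_2+[s_1-t]_+(1-u_3)+[t-s_2]_+u_3\Big]dt .
$$

All terms are nonnegative, and all vanish at $u^*$ and at window controls.

Let $\delta=\sqrt{Q(u)}$. Then $|s_1|\le\delta$ and $|s_2|\le\delta+2|s_3|$. By (5.3) and (2.6),

$$
\|u_i-\chi_{s_i}\|_1\le2\delta\quad(i=1,2),\qquad\int_{-1}^{s_1}(1-u_3)\,dt\le2\delta .
$$

Hence $\|u_1-\chi_0\|_1\le3\delta$, $\|u_2-\chi_0\|_1\le3\delta+2|s_3|$, and

$$
\|u_3-\chi_0\|_1=s_3+2\int_{-1}^0(1-u_3)\,dt\le|s_3|+6\delta .
$$

This proves (5.2). The switching function is obtained by differentiating the definition of $Q$, using that $y_1=y_2$ and $s_1=s_2=s_3=0$ at $u^*$. □

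Let $J$ be a scalar polynomial functional with $J(\chi_0)=0$ and $t\sigma^*(t)\ge0$. By Lemma 5 its *lift*

$$
J^\sharp(u)=Q(u)+J(u_3)
$$

is of triple type, and $J^\sharp(w^\sharp)=J(w)$ for every window control $w$.

Our second tool turns window controls of small cost into discretization errors. Given a triangular problem and $K\in\mathbb N$, we adjoin the state $y_m$ and a state $\hat x$ with $\dot{\hat x}=tu_m+y_m$ and $\hat x(-1)=0$. We add

$$
K\big(\hat x(1)-y_m(1)+1\big) \tag{5.4}
$$

to the cost. Since $tu_m+y_m=\partial(ty_m)$, this term vanishes for every control. Thus $J$ and $\sigma^*$ do not change.

**Lemma 6** *Consider a triangular problem with $J\ge J(u^*)=0$ on $\mathscr U$. There is $K_0$ such that the problem with the additional term (5.4), $K\ge K_0$, has the following property for large $N$. If $w$ is a window control of size $s$ with $J(w)\le h^2$ and $6(s+h)\le\rho$, then every solution of $(\mathrm{OC})_{N,\rho}$ satisfies*

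$$
\|u_h^*-u^*\|_1\ge\tfrac12s-h. \tag{5.5}
$$

*For a fixed system equation and bounded degree of $f$, the number $K_0$ grows at most linearly with the coefficients of $f$.*

*Proof* Let $J_N$ be the discrete cost without (5.4). Euler's method is exact for $y_m$, and

$$
t_{j+1}y_m(t_{j+1})-t_jy_m(t_j)=h\big(t_ju_m(t_j)+y_m(t_j)\big)+h^2u_m(t_j).
$$

Summation shows that the new discrete cost is $J_N(u)-Kh(1+s(u))$.

Let $w_h=\Pi_Nw$ and $\delta=\|u_h^*-u^*\|_1$. We have $s(w_h)=s$ and $\|w_h-u^*\|_1\le6(s+h)$, so $w_h$ is feasible. The difference $w_h-w$ has mean zero on each mesh interval and vanishes outside $[-h,2s+h]$. The switching functions are uniformly Lipschitz in $t$, so (2.2) gives $J(w_h)\le J(w)+ch(s+h)$. Together with (3.1) and $J(u_h^*)\ge0$ this yields

$$
J_N(w_h)-J_N(u_h^*)\le h^2+c_0h(s+h+\delta).
$$

By optimality of $u_h^*$, the left-hand side is at least $Kh(s-s(u_h^*))\ge Kh(s-\delta)$. Therefore

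$$
(K-c_0)s\le(K+c_0)\delta+(c_0+1)h,
$$

and (5.5) follows for $K\ge K_0:=3c_0+1$. The last assertion holds because $J$, $J_N$ and their gradients are linear in $f$. □

*Remark 1* The term (5.4) fixes the sign of the first-order consistency error. The underlying instability belongs to the continuous problem. Indeed, if we change one coefficient of $f$ by $h$, replacing $J(u)$ by $J(u)-h\,s(u)$, comparison with $w$ shows that every exact solution has distance at least $s-h$ from $u^*$. ◊

## 6 Arbitrarily slow convergence

For a scalar control $u$ and an integer $d\ge2$ we define $\xi$ by

$$
\xi^{(d)}=1-u,\qquad\xi(-1)=\dots=\xi^{(d-1)}(-1)=0. \tag{6.1}
$$

The functions $\xi^{(d-1)},\dots,\xi$ are the states of a triangular system.

The construction starts from a solution of a linear differential equation that misses a certain value. Let $V\colon\mathbb R\to\mathbb R$ and $v_0\in[0,\frac12]$ satisfy:

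**(6.2)** $P(\partial)V=\bar v$ for a constant $\bar v\in(0,1)$ and a real polynomial $P$ of degree $d-1$ with $P(0)=1$. Moreover $V(0)=0$, and for all $\tau>0$ we have $0\le V(\tau)\le\frac12$ and $V(\tau)\ne v_0$.

**Lemma 7** *Under (6.2) there is a problem of scalar type with the unique global solution $u^*$ and the following property. For each $T\ge4$ there is a window control $w_T$ of size $s\in[1/T,2/T]$ with*

$$
J(w_T)\le4\,(V(T)-v_0)^2 .
$$

*The same holds for a problem of triple type.*

*Proof* Define $Z$ by $Z^{(d)}=V$ and $Z(0)=\dots=Z^{(d-1)}(0)=0$. Then $p_0=P(\partial)Z$ is a polynomial with leading term $\bar v\tau^d/d!$. We differentiate this identity twice and eliminate $Z^{(d)}$. This gives

$$
V'=\sum_{j<d}\beta_jZ^{(j)}+p_1
$$

with constants $\beta_j$ and a polynomial $p_1$ of degree at most $d$. The functions $\hat p_i(t,a)=a^dp_i(t/a)$ are polynomials in $(t,a)$.

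For a control $u$ we put $a=s(u)^2$ and

$$
z=P(a\partial)\xi-\hat p_0(t,a),\qquad R=\sum_{j<d}\beta_ja^j\xi^{(j)}+\hat p_1(t,a),
$$

$$
A(t)=t-y(t)=\int_{-1}^t(1-u)\,dt',\qquad B(t)=s(u)-y(t)=\int_t^1u\,dt' .
$$

We define

$$
\begin{aligned}
\Phi_0&=\int_{-1}^1uz^2\,dt-\int_{-1}^0\hat p_0(t,a)^2\,dt,\\
\Phi_1&=2\int_{-1}^1uR\,dt-2\int_{-1}^0\hat p_1(t,a)\,dt-a^{d+1}v_0(2-v_0),\\
J(u)&=\int_{-1}^1ABz^2\,dt+\Phi_0^2+\Phi_1^2 .
\end{aligned}
$$

By (5.1), $J$ is a polynomial functional. It is nonnegative on $\mathscr U$, because $A,B\ge0$.

At $u^*$ we have $a=0$, $A=[t]_+$, $B=[-t]_+$ and $\Phi_0=\Phi_1=0$. Thus $J(u^*)=0$, and only the variations of $A$ and $B$ contribute to the gradient. Since $z=([t]_+^d-\bar vt^d)/d!$ at $u^*$, we obtain

$$
\sigma^*(t)=\frac{(1-\bar v)^2[t]_+^{2d+2}-\bar v^2[-t]_+^{2d+2}}{(2d+2)(d!)^2}. \tag{6.3}
$$

So the problem is of scalar type.

Next, consider a control that satisfies, with $a=s(u)^2>0$ and some $T>0$,

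$$
u(t)=1-V(t/a)\ \text{ on }[0,aT],\qquad u=\chi_0\ \text{ elsewhere}. \tag{6.4}
$$

On $[0,aT]$ we then have $\xi=a^dZ(t/a)$, $z=0$ and $R=a^dV'(t/a)$. Outside this interval $AB=0$. Hence $\int ABz^2\,dt=\Phi_0=0$, and

$$
\Phi_1=a^{d+1}\Big(\int_0^T2(1-V)V'\,d\tau-v_0(2-v_0)\Big)=a^{d+1}(V(T)-v_0)(2-V(T)-v_0)\ne0. \tag{6.5}
$$

For $T\ge4$ let $G=\int_0^T(1-V)\,d\tau\in[T/2,T]$, and define $w_T$ by (6.4) with $a=G^{-2}$. Then $s(w_T)=aG=1/G$, so indeed $a=s(w_T)^2$. Moreover $aT\le2/G\le1$. Thus $w_T$ is a window control of size $1/G$, and (6.5) gives the asserted bound.

To prove uniqueness, let $J(u)=0$. Let $\tau_1$ be the last zero of $A$ and $\tau_2$ the first zero of $B$. Then $u=1$ before $\tau_1$ and $u=0$ after $\tau_2$, so $\tau_1\le\tau_2$. Between these times $AB>0$, and hence $z=0$. It follows that

$$
0=\Phi_0=\int_0^{\tau_1}\hat p_0(t,a)^2\,dt .
$$

The polynomial $\hat p_0(\cdot,a)$ has leading coefficient $\bar v/d!\neq0$, so $\tau_1=0$.

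Suppose that $u\ne u^*$. Then $\tau_2>0$ and $a>0$. On $[0,\tau_2]$ the function $\xi$ solves $P(a\partial)\xi=\hat p_0$ with zero initial values, so $\xi=a^dZ(t/a)$. Thus $u$ has the form (6.4), and (6.5) contradicts $J(u)=0$.

The lift $J^\sharp$ has the same properties by Lemma 5. □

**Theorem 2** *Let $(\omega_N)$ be any sequence of positive numbers tending to zero. There are a problem of scalar type and a problem of triple type, each with the unique global solution $u^*$, such that for every $\rho\in(0,\infty]$ and all sufficiently large $N$ every solution of $(\mathrm{OC})_{N,\rho}$ satisfies*

$$
\|u_h^*-u^*\|_1\ge\omega_N .
$$

*The state dimension and the degrees of the data are bounded independently of $(\omega_N)$. For $\omega_N=1/(3\log N)$ the problems can be chosen rational.*

*Proof* We use the problems of Lemma 7 with the additional term (5.4). By Lemma 6, for large $T$ and $N$,

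$$
|V(T)-v_0|\le\frac1N\quad\Longrightarrow\quad\|u_h^*-u^*\|_1\ge\frac1{2T}-\frac2N. \tag{6.6}
$$

First let $V(\tau)=\frac12(1-e^{-\tau})$, with $P(\partial)=1+\partial$, $d=2$ and $\bar v=v_0=\frac12$. Then

$$
z=\xi+a\dot\xi-\tfrac14t^2,\qquad R=a\dot\xi+\tfrac12(a^2-at),
$$

so the problems are rational. The choice $T=\log N$ in (6.6) proves the last assertion.

For a general sequence we construct strictly increasing sequences of integers $k_j$ and $N_j$, starting with $k_1=2$ and $k_2=3$. Once $k_j$ is known, we choose $N_j$ such that

$$
\omega_N+2/N\le2^{-k_j-1}\qquad\text{for all }N\ge N_j .
$$

Once $N_{j+1}$ is known, we choose $k_{j+2}\ge k_{j+1}+j$ with $2^{k_j+1-k_{j+2}}\le1/N_{j+1}$. The numbers

$$
\theta_1=\sum_{j\text{ odd}}2^{-k_j},\qquad\theta_2=\sum_{j\text{ even}}2^{-k_j}
$$

are irrational, since their binary expansions are not eventually periodic. Put $v_0=0$ and

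$$
V(\tau)=\tfrac18\big(\sin^2\pi\tau+\sin^2\pi\theta_1\tau\big)\big(\sin^2\pi\tau+\sin^2\pi\theta_2\tau\big).
$$

Then $V(0)=0$ and $0<V\le\frac12$ on $(0,\infty)$. The function $V$ is a trigonometric sum with at most twelve positive frequencies $\nu$. Hence (6.2) holds with $P(\partial)=\prod_\nu(1+\nu^{-2}\partial^2)$, with $d\le25$, and with $\bar v$ equal to the mean value of $V$.

Let $N_j\le N\le N_{j+1}$ and $T=2^{k_j}$. Choose $i\in\{1,2\}$ with the parity of $j$. Then

$$
V(T)\le\operatorname{dist}(\theta_iT,\mathbb Z)\le2^{k_j+1-k_{j+2}}\le1/N .
$$

For large $j$, (6.6) gives $\|u_h^*-u^*\|_1\ge2^{-k_j-1}-2/N\ge\omega_N$. □

*Remark 2* By Lemma 3 the discrete solutions in Theorem 2 do converge. The same lemma shows that (2.4) fails for every $\kappa$ in the rational examples. In the scalar one, (6.3) reads $\sigma^*(t)=\operatorname{sgn}(t)\,t^6/96$. Thus the algebraic rates known for linear systems with finite-order zeros do not extend to polynomial systems, even if the solution is unique. ◊

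## 7 Undecidability results

We use the negative solution of Hilbert's tenth problem in the following form (see Matiyasevich [16]). There is a polynomial $D(e,k_1,\dots,k_l)$ with integer coefficients such that

$$
E=\{e\in\mathbb N_0\mid D(e,k)=0\text{ for some }k\in\mathbb N_0^l\}
$$

is recursively enumerable but not recursive. Replacing $D$ by $D^2+k_{l+1}^2$ and increasing $l$, we may assume that $D(e,k)\ge k_l^2$ for all real $k$.

We encode the unknowns in the spectrum of the harmonic oscillator. This spectrum was used to represent Diophantine equations by Kieu [14], for a different purpose. A reduction of Hilbert's tenth problem to inequalities between integrals, in the setting of graph densities, is due to Hatami and Norine [10].

Define the polynomials

$$
F(k)=\prod_{i<j}(k_i-k_j)^2,\qquad F_e(k)=F(k)\prod_\pi D(e,k_{\pi(1)},\dots,k_{\pi(l)}),
$$

where $\pi$ runs through all maps of $\{1,\dots,l\}$ into itself. Both are nonnegative. Because $D\ge k_l^2$, no $F_e$ is the zero polynomial. Let $q\ge1$ bound their degrees in each $k_i$, uniformly in $e$, and put $d=2q+1$.

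The Hermite functions $H_0,H_1,\dots$ form an orthonormal basis of $L^2(\mathbb R)$. They satisfy $\mathcal LH_k=kH_k$, where $\mathcal L=\frac12(-\partial^2+\tau^2-1)$. Let $\varphi$ be a Schwartz function or a compactly supported $C^{2q}$ function. Integration by parts and Parseval's identity give

$$
M_j(\varphi):=\int\varphi\,\mathcal L^j\varphi\,d\tau=\sum_{k\ge0}k^j\langle\varphi,H_k\rangle^2,\qquad0\le j\le q .
$$

In $F$ we replace each monomial $k_1^{j_1}\cdots k_l^{j_l}$ by $M_{j_1}\cdots M_{j_l}$. The result is

$$
\Lambda(\varphi)=\sum_{k\in\mathbb N_0^l}F(k)\prod_{i=1}^l\langle\varphi,H_{k_i}\rangle^2. \tag{7.1}
$$

We define $\Lambda_e$ from $F_e$ in the same way. Both functionals are homogeneous of degree $2l$ in $\varphi$.

Next we associate a function $\varphi_u$ with a scalar control $u$. Let $\xi$ be given by (6.1), let $c_d=1/(2\cdot d!)$, and put

$$
\bar\xi(t)=\sum_{j<d}\xi^{(j)}(1)\frac{(t-1)^j}{j!}+\frac{(t-1)^d}{d!},\qquad\psi=\xi\,(\xi-c_dt^d)\,(\xi-\bar\xi).
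$$

The derivatives of $\psi$ of orders $0,\dots,d-1=2q$ vanish at $t=\pm1$. Its extension by zero is therefore of class $C^{2q}$. For $s=s(u)\ne0$ we set

$$
\varphi_u(\tau)=\psi(s+s^2\tau).
$$

**Lemma 8** *For every $C>0$ and all sufficiently small $s>0$ the following holds. If $\varphi$ is smooth, has support in $\{|\tau|<1/(2s)\}$ and satisfies $\|\varphi\|_{C^d}\le C$, then there is a window control $w$ of size $s$ with $\varphi_w=s^{4d+1}\varphi$.*

*Proof* Consider the equation

$$
X\big(c_d(1+\theta)^d+X\big)\big(c_d(1-\theta)^d+X\big)=Y .
$$

By the implicit function theorem it has a smooth solution $X=\Xi(\theta,Y)$ for $|\theta|\le\frac12$ and small $|Y|$, with $\Xi(\theta,0)=0$. Let $Y(\theta)=s^{d+1}\varphi(\theta/s)$ and $X(\theta)=\Xi(\theta,Y(\theta))$, extended by zero. The derivatives of $Y$ of orders $0,\dots,d$ are $O(s)$. By the chain rule the same is true for $X$. Put

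$$
\xi(t)=c_d\big([t]_+^d+[t-2s]_+^d\big)+s^dX(\theta),\qquad\theta=(t-s)/s .
$$

Then $w=1-\xi^{(d)}$ equals $\chi_0$ outside $[0,2s]$ and $\frac12-X^{(d)}(\theta)$ inside. Since $\int X^{(d)}\,d\theta=0$, it is a window control of size $s$ for small $s$.

Here $\bar\xi=c_d(t^d+(t-2s)^d)$, so $\psi=0$ outside $[0,2s]$. Since $d$ is odd, the three factors of $\psi$ on $[0,2s]$ are

$$
s^d\big(c_d(1+\theta)^d+X\big),\qquad s^dX,\qquad s^d\big(c_d(1-\theta)^d+X\big).
$$

Their product is $s^{3d}Y=s^{4d+1}\varphi((t-s)/s^2)$. □

**Lemma 9** *There are an even integer $p$ and rational scalar polynomial functionals $\Psi$ and $\Psi_e$, $e\in\mathbb N_0$, with the following properties. They use one fixed system equation, the terminal cost depends polynomially on $e$, and each is the product of $s(u)^2$ with a polynomial functional. Moreover:*

*(a) $\Psi\ge0$ and $\Psi_e\ge0$ on $\mathscr U$, and $\Psi(u)>0$ implies $\Psi_e(u)>0$.*

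*(b) If $e\notin E$, then $\Psi_e\ge\Psi$ on $\mathscr U$.*

*(c) If $e\in E$, then for all small $s>0$ there are window controls $w_s$ of size $s$ with $\Psi(w_s)=s^p$ and $\Psi_e(w_s)=O(s^j)$ for every $j$.*

*Proof* For $s=s(u)\ne0$ and $j\le q$, a change of variables gives

$$
s^{2d}M_j(\varphi_u)=s^{4(q-j)}\int_{-1}^1\psi\,\Big[\tfrac12\big(-s^8\partial^2+(t-s)^2-s^4\big)\Big]^j\psi\,dt .
$$

The integrand is a polynomial in $t$, in $s$, in the states $\xi,\dots,\xi^{(d-1)}$ and in their final values. By (5.1) the right-hand side is a rational polynomial functional. Hence

$$
\Psi(u)=s^{2dl+2}\Lambda(\varphi_u),\qquad\Psi_e(u)=s^{2dl+2}\Lambda_e(\varphi_u),
$$

extended by zero for $s=0$, have the asserted form.

(a) Nonnegativity follows from (7.1). If $\Psi(u)>0$, then $\varphi_u$ is nonzero and has compact support. It is therefore not a finite combination of Hermite functions, and $S=\{k\mid\langle\varphi_u,H_k\rangle\ne0\}$ is infinite. The nonzero polynomial $F_e$ cannot vanish on all of $S^l$, so $\Lambda_e(\varphi_u)>0$.

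(b) If $e\notin E$, then $D(e,\cdot)\ge1$ on $\mathbb N_0^l$. Thus $F_e\ge F$ on $\mathbb N_0^l$.

(c) Choose a set $S\subset\mathbb N_0$ of $l$ elements that contains the entries of a zero of $D(e,\cdot)$. Then $F_e=0$ on $S^l$. Indeed, $F$ vanishes at tuples with a repeated entry, and at every other tuple one of the factors $D$ vanishes. For $\varphi^0=\sum_{k\in S}H_k$ we therefore have

$$
\Lambda_e(\varphi^0)=0<\Lambda(\varphi^0).
$$

Let $\zeta$ be a smooth function with support in $(-\frac12,\frac12)$ that equals $1$ near $0$. Put $\varphi^s(\tau)=\zeta(s\tau)\varphi^0(\tau)$. Every Schwartz seminorm of $\varphi^s-\varphi^0$ is $O(s^j)$ for every $j$. The $M_i$ are continuous quadratic forms on the Schwartz space. Hence $\Lambda(\varphi^s)\to\Lambda(\varphi^0)$, and $\Lambda_e(\varphi^s)=O(s^j)$ for every $j$.

We apply Lemma 8 to $\Lambda(\varphi^s)^{-1/(2l)}\varphi^s$. This proves (c) with $p=2dl+2+2l(4d+1)$. □

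By a *polynomial family* we mean a sequence of rational triangular problems, indexed by $e\in\mathbb N_0$, with one fixed system equation and a cost $f(x,e)$ that is a polynomial in $(x,e)$. We put $\kappa=2p$.

**Theorem 3** *There are a polynomial family of scalar type and a polynomial family of triple type such that:*

*(i) If $e\notin E$, then $u^*$ is the unique global solution, and (2.4) holds on all of $\mathscr U$ with the exponent $\kappa$.*

*(ii) If $e\in E$, then $u^*$ is not a local solution.*

*Consequently, for either type, no algorithm decides local optimality, strict local optimality or the growth condition (2.4).*

*Proof* In the scalar case let

$$
J_e(u)=\int_{-1}^1t^{\kappa-1}u\,dt+\frac1\kappa+\Psi_e(u)-\Psi(u)=\int_{-1}^1|t|^{\kappa-1}|u-\chi_0|\,dt+\Psi_e(u)-\Psi(u).
$$

The functionals $\Psi$ and $\Psi_e$ contain the factor $s(u)^2$. Hence $J_e(u^*)=0$ and $\sigma^*(t)=t^{\kappa-1}$.

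If $e\notin E$, assertion (i) follows from Lemma 9(b) and (2.6). If $e\in E$, then Lemma 9(c) gives

$$
J_e(w_s)=-s^p+O(s^{2p})<0
$$

for small $s$, while $\|w_s-u^*\|_1=s$. This proves (ii).

For the triple type we take the lift $J_e^\sharp$. Assertion (ii) is preserved, since $J_e^\sharp(w_s^\sharp)=J_e(w_s)$ and $w_s^\sharp\to u^*$. If $e\notin E$, then $J_e^\sharp\ge Q+c|s_3|^\kappa$. As $Q$ is bounded on $\mathscr U$, (5.2) gives (i). □

*Remark 3* The complement of $E$ is not recursively enumerable. Consider any sound system of sufficient optimality conditions whose finite certificates can be checked by an algorithm. It must fail to certify infinitely many of the problems in case (i), although they all have growth of the same finite order. ◊

The last theorem shows that the rate of convergence cannot be decided even when optimality is known.

**Theorem 4** *There is a polynomial family of triple type in which $u^*$ is the unique global solution for every $e$, and in which the solutions of $(\mathrm{OC})_{N,\rho}$ have the following properties for every $\rho\in(0,\infty]$.*

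*(i) If $e\notin E$, then $\|u_h^*-u^*\|_1\le c_e\,h^{1/\kappa}$ for all large $N$.*

*(ii) If $e\in E$, then for every $\varepsilon>0$ we have $\|u_h^*-u^*\|_1\ge h^\varepsilon$ for all large $N$.*

*Hence no algorithm decides whether Euler discretization converges at an algebraic rate in this family.*

*Proof* We take the lift $J_e^\sharp$ of

$$
J_e(u)=\Psi_e(u)+\big(\Psi(u)-s(u)^p\big)^2\ge0 .
$$

The functional $J_e$ and its gradient vanish at $\chi_0$, so $J_e^\sharp$ is of triple type. We add the term (5.4). By the last assertion of Lemma 6, $K$ can be chosen as a polynomial in $e$ with integer coefficients.

Let $J_e^\sharp(u)=0$. Then $Q(u)=0$, $\Psi_e(u_3)=0$ and $\Psi(u_3)=s_3^p$. Lemma 9(a) forces $s_3=0$, and (5.2) gives $u=u^*$. Thus $u^*$ is the unique global solution.

Let $e\notin E$. By Lemma 9(b) and $|s|\le1$,

$$
J_e\ge\Psi+(\Psi-s^p)^2\ge\tfrac14s^{2p},
$$

as one sees by distinguishing the cases $\Psi\ge s^p/2$ and $\Psi<s^p/2$. With (5.2) this gives (2.4) on $\mathscr U$ with the exponent $\kappa$. Lemma 3 proves (i).

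Let $e\in E$. We may assume $\varepsilon<1$, and we put $s=4h^\varepsilon$. By Lemma 9(c),

$$
J_e^\sharp(w_s^\sharp)=\Psi_e(w_s)\le h^2
$$

for large $N$. Lemma 6 gives $\|u_h^*-u^*\|_1\ge2h^\varepsilon-h\ge h^\varepsilon$. □

## 8 Conclusions

For analytic data and simple zeros of the switching functions, the growth condition of [2] is equivalent to strict local optimality, provided that at most two switching functions vanish simultaneously (one at the end points). For rational triangular problems with rational switching times it can then be verified algorithmically. The number two cannot be increased. At a single triple switch there is no general convergence rate, and neither optimality nor the existence of an algebraic rate is decidable.

The counterexamples are degenerate by construction, and those of Sect. 7 have a large state dimension. They make no statement about generic problems. For scalar controls with analytic data, growth of finite order holds at every strict local solution with simple zeros and can fail at a zero of order six. We do not know the smallest order at which it can fail.
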